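# Testing Inequalities with Arbitrarily Many Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional chi-squared test compares a minimized quadratic form with a chi-squared quantile whose degrees of freedom are read off the active constraints. Its asymptotic theory holds the numbers of inequalities and nuisance parameters fixed. This paper removes both restrictions. After a vanishing random perturbation, the test has nearly the rejection probability of an exact Gaussian test that knows the variance and the Jacobian. The error bound holds in finite samples, involves neither number, and is polynomial in the number of moments. Nuisance parameters that have a known Jacobian, or that are specific to an observation, need no rank, identification, smoothness or boundedness condition. For the remaining ones, stable rank is replaced by a weaker condition that allows exponentially many estimated coefficients. The perturbation is necessary in general but can be omitted when the moments have a continuous component.

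**Keywords:** Latent Variables, Linear Program, Moment Inequalities, Random Sets, Uniform Inference

## 1 Introduction

Consider the hypothesis that $E[g_i+\Pi_i\delta]=0$ for some $\delta$ in a known polyhedron $\Delta$ and some unobserved $g_i$ in an observed polyhedron $G_i\subseteq\mathbb R^k$. When $G_i$ is a point, this is a system of inequalities linear in a nuisance parameter. Otherwise each observation has nuisance parameters of its own. Applications are often large: random utility models have one nuisance parameter per preference type, and regressions with interval outcomes have one per observation.

Cox and Shi (2023), hereafter CS23, give a simple test for small systems with a known Jacobian. It is Hansen's J test with the active inequalities treated as equalities. Cox, Shi and Shimizu (2025), hereafter CSS25, extend it to estimated Jacobians under a stable rank condition. Both proofs pass to a limit with a fixed number of inequalities.

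That argument breaks down for large systems. The degrees of freedom (DoF) depend on which face of a polyhedron contains a projection. When the faces are tiny, a negligible change in the data changes the DoF. The conclusion fails too: with ten moments and enough inequalities, the 5% test can reject a true hypothesis 95% of the time.

My first contribution is a stability theorem. Although the DoF are unstable, their local distribution is Lipschitz in the test statistic, with a constant that does not depend on the number of faces.

The second and main contribution is a finite-sample bound for a slightly perturbed test. Its rejection probability, under the null and under local alternatives, is close to that of the exact Gaussian test. For fixed $k$, a perturbation of $(\log n)/\sqrt n$ standard errors suffices. The main difficulty is that the polyhedron is built from the same observations as the sample moments and may remain random in the limit. I separate the two by showing that the total influence of all observations on the polyhedron is bounded in $n$.

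Three strands of literature are related. The first concerns large linear systems with known Jacobians. Kitamura and Stoye (2018) test random utility, and Fang et al. (2023) and Goff and Mbakop (2025) leave the number of nuisance parameters unrestricted. All use a bootstrap with a tuning parameter. Fang et al. also let $k$ grow, faster than my bound does.

The second concerns estimated Jacobians. CSS25 and Goff and Mbakop (2025) keep the number of estimated coefficients bounded. Bai et al. (2026) let it grow, but compute their statistic on only part of the sample. Budanova and Mbakop (2026) obtain uniformity by solving a nonconvex program in each bootstrap draw. For bounded parameter spaces, these last two methods need no condition like the one in Section 4.3. The present test needs that condition for common nuisance parameters, but it takes two convex programs and has the full-sample power of the Gaussian test.

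The third concerns moment models with latent variables (Beresteanu, Molchanov and Molinari, 2011; Schennach, 2014; Li, 2026). Inference there uses resampling (Andrews and Shi, 2017; Franguridi and Moon, 2025) or Schennach's conservative $\chi^2_k$ bound.

The proofs build on several known ideas. Gaussian validity is due to Al Mohamad et al. (2020) for cones and to CS23 for polyhedra. Theorem 1 is a quantitative relative of the continuity of Hessian and support measures (Trudinger and Wang, 1997; Hug and Schneider, 2015), and it uses the divergence structure of determinants (J. Ball, 1977). Lemma 1 is in the spirit of the Shapley–Folkman lemma. Lemma 2 uses Lindeberg's method with increasing smoothing, as in Bolthausen (1982). Tian and Taylor (2018) add noise to obtain conditional limit theorems, and Cho and Russell (2024) add it to regularize linear programs.

Section 2 gives the setup, Section 3 the test, and Section 4 the results. Section 5 concludes. Proofs are in the appendix.

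## 2 Setup and Examples

We observe i.i.d. pairs $(G_i,\Pi_i)$, $i=1,\dots,n$, where $G_i\subseteq\mathbb R^k$ is a polyhedron and $\Pi_i$ is a $k\times d_\delta$ matrix with mean $\Pi$. The polyhedron $\Delta\subseteq\mathbb R^{d_\delta}$ is known. The hypothesis is

$$H_0:\quad E[g_i+\Pi_i\delta]=0\ \text{ for some }\delta\in\Delta\text{ and some random }g_i\in G_i.\tag{1}$$

Polyhedra are nonempty, closed and convex. They may be unbounded or lower-dimensional. Sums of sets are Minkowski sums, and random sets and minimizers are taken to be measurable. Everything may depend on $n$, and for simplicity $n=2m$. I write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Confidence sets for a parameter $\theta$ follow by test inversion, and $\theta$ may enter in any way.

**Example 1 (Linear inequalities).** CSS25 test whether $B(\mu+J\beta)+D\beta\le d$ for some $\beta$, with $B,D,d$ known. If $\mu=E\mu_i$ and $J=EJ_i$, this is (1) with

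$$G_i=\{\mu_i\},\qquad \Pi_i=[J_i,-I],\qquad \Delta=\{(\beta,\eta):B\eta+D\beta\le d\}.$$

In random utility models $J_i$ is nonrandom and $\beta$ is a distribution over a very large set of types.

**Example 2 (Latent variables).** Suppose $E[f(O_i,U_i,\theta)]=0$, where $O_i$ is observed and $U_i$ is only known to lie in $\mathcal U(O_i,\theta)$. Take $\Delta=\{0\}$ and let $G_i$ be the convex hull of $f(O_i,\mathcal U(O_i,\theta),\theta)$. If the hull is not polyhedral, use an outer polyhedral approximation. The results hold however fine it is. For IV regression with an interval outcome,

$$G_i=\{Z_i(y-X_i'\theta):Y_i^L\le y\le Y_i^U\}.$$

This problem has $n$ nuisance parameters, $2n$ inequalities and a random Jacobian.

## 3 The Perturbed Conditional Chi-Squared Test

The first step uses observations $1,\dots,m$. Let $(\tilde\delta,\tilde y_1,\dots,\tilde y_m)$ be any solution of the convex program

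$$\min_{\delta\in\Delta,\ y_i\in G_i}\ \ m\Big|\frac1m\sum_{i\le m}(y_i+\Pi_i\delta)\Big|^2+\frac1m\sum_{i\le m}|y_i+\Pi_i\delta|^3.\tag{2}$$

Put $\tilde u_i=\tilde y_i+\Pi_i\tilde\delta$ and $\tilde\Pi=m^{-1}\sum_{i\le m}\Pi_i$. Let $V$ be $I/n$ plus the sample variance matrix of $\tilde u_1,\dots,\tilde u_m$, with divisor $m$.

The second step uses all observations. Define the polyhedron

$$\hat C=n^{-1/2}\sum_{i\le n}(G_i+\Pi_i\tilde\delta)+\sqrt n\,\tilde\Pi(\Delta-\tilde\delta).$$

Draw one $\xi\sim N(0,I_k)$ independently of the data. For a small $\sigma>0$, solve the quadratic program

$$T_n=\min_{c\in\hat C}\ (c+\sigma\xi)'V^{-1}(c+\sigma\xi).$$

Let $\hat c$ be the minimizer, and let $\hat s_n$ be $k$ minus the dimension of the smallest face of $\hat C$ containing $\hat c$. The test rejects if $T_n>cv(\hat s_n)$, where $cv(s)$ is the $1-\alpha$ quantile of $\chi^2_s$.

**Remarks.** (1) The DoF require only a rank calculation. Let $\hat\lambda=V^{-1}(\hat c+\sigma\xi)$, $F_i=\arg\min_{y\in G_i}\hat\lambda'y$ and $F_0=\arg\min_{\delta\in\Delta}\hat\lambda'\tilde\Pi\delta$. By Section A.1, almost surely

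$$\hat s_n=k-\dim(\tilde\Pi F_0+F_1+\dots+F_n).$$

In the interval regression, this is $k$ minus the rank of the $Z_i$ with $\hat\lambda'Z_i=0$ and $Y_i^L<Y_i^U$.

(2) The first step needs no tie-breaking rule. Neither $\tilde\delta$ nor $V$ has to converge, because $V$ turns out to be accurate in the directions that matter.

## 4 Theoretical Properties

For a polyhedron $Q$ and a positive definite $W$, let

$$T_{Q,W}(x)=\mathrm{dist}_W(x,Q)^2=\min_{q\in Q}(x-q)'W^{-1}(x-q).$$

Let $s_{Q,W}(x)$ be $k$ minus the dimension of the smallest face containing the minimizer. This is the rank of the active inequalities. The rejection probability of the Gaussian test is

$$\pi(Q,W,v)=\Pr\{T_{Q,W}(Y)>cv(s_{Q,W}(Y))\},\qquad Y\sim N(v,W).$$

CS23 prove that $\pi(Q,W,v)\le\alpha$ whenever $v\in Q$ (Theorem 1 and equation (12) of arXiv:1907.06317).

### 4.1 Stability of the Degrees of Freedom

Let $\chi_0,\dots,\chi_k$ be $C^2$ functions that vanish on $[b,\infty)$, where $b\ge1$, and satisfy $|\chi_j|,|\chi_j'|,|\chi_j''|\le a$. Define

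$$A_{Q,W}(x)=\chi_{s_{Q,W}(x)}\big(T_{Q,W}(x)\big).$$

This represents an acceptance rule that is smoothed in the statistic but not in the DoF.

**Theorem 1.** *Let $w$ be a $C^2$ function such that $N_w=|w|+|\nabla w|+\|\nabla^2w\|$ is integrable. For all polyhedra $Q_0,Q_1\subseteq\mathbb R^k$,*

$$\Big|\int w\,(A_{Q_0,W}-A_{Q_1,W})\Big|\le14k^2ab\,(1\vee\|W\|)\int N_w\,\big|T_{Q_0,W}\wedge b-T_{Q_1,W}\wedge b\big|.$$

**Remark.** The two polyhedra need not have similar faces, and their DoF may differ at most points. Closeness of the statistics is enough.

### 4.2 Uniform Validity

For given $\delta_0\in\Delta$ and $g_i\in G_i$, write

$$u_i=g_i+\Pi_i\delta_0,\qquad v=\sqrt n\,Eu_i,\qquad\Sigma=\mathrm{Var}(u_i),$$

$$e_i(\delta)=(\Pi_i-\Pi)(\delta-\delta_0),\qquad\nu(\delta)=n^{-1/2}\sum_{i\le m}e_i(\delta),\qquad\Omega(\delta)=\mathrm{Var}(e_i(\delta)).$$

**Assumption 1.** There are $M\ge1$, $\delta_0\in\Delta$ and $g_i\in G_i$, with $(G_i,\Pi_i,g_i)$ i.i.d., such that:

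(i) $E|u_i|^3\le M$ and $|v|\le M$;

(ii) $\mathrm{Var}(u_i+e_i(\delta))\succeq I/M$ for all $\delta\in\Delta$;

(iii) $\sup_{\delta\in\Delta}E|e_i(\delta)|^3\le M$ and $E\sup_{\delta\in\Delta}|\nu(\delta)|\le M$.

The null corresponds to $v=0$, and $v\ne0$ allows local alternatives. Put $H_i=n^{-1/2}(g_i-G_i)$, $H=\sum_{i\le n}H_i$, and

$$P=H+\sqrt n\,\Pi(\delta_0-\Delta),\qquad P_1=\sum_{i\le m}H_i+\sqrt n\,\Pi(\delta_0-\Delta).$$

All these sets contain $0$. The set $P$ consists of the deviations of the moments that the nuisance parameters can absorb. The nearly binding directions and the near-solutions are

$$\Lambda_*=\{\lambda:|\lambda|\le1,\ \lambda'p\le1\text{ for all }p\in P_1\},$$

$$\Delta_*=\{\delta\in\Delta:\mathrm{dist}_I(\sqrt n\,\Pi(\delta-\delta_0),H)\le1\}.$$

Error in the Jacobian matters only through their interaction:

$$\rho_*=\sup_{\lambda\in\Lambda_*,\,\delta\in\Delta_*}\Big\{|\lambda'\nu(\delta)|+\sqrt{\lambda'\Omega(\delta)\lambda}\Big\},\qquad\rho=E[\rho_*\wedge1].$$

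The next theorem is the main result.

**Theorem 2.** *There are absolute constants $c,C>0$, and a constant $C_\alpha$ depending only on $\alpha$, such that under Assumption 1*

$$\big|\Pr\{T_n>cv(\hat s_n)\}-E\,\pi(P,\Sigma,v)\big|\le C_\alpha(kM)^C\Big(\sigma+\frac1{n\sigma^2}+\rho\Big)^c.\tag{3}$$

*In particular, if $v=0$, the rejection probability is at most $\alpha$ plus the right side of (3).*

**Remarks.** (1) If $\Pi_i$ is nonrandom or $\Delta=\{0\}$, then $e_i\equiv0$ and $\rho=0$. Under the null, Assumption 1 then asks only that the true moment vector have a third moment and a nonsingular variance. Nothing further is assumed about $G_i$ or $\Delta$. This covers Example 1 with a known Jacobian and all of Example 2.

(2) For fixed $k$ and $M$ and $\rho\to0$, the test is uniformly asymptotically valid whenever $\sigma\to0$ and $n\sigma^2\to\infty$. All such choices give the same limiting power.

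(3) If $\sigma=n^{-1/4}$ and $\rho\le n^{-1/4}$, then $k$ and $M$ may grow like a small power of $n$. I have not optimized the exponents.

(4) The bound is two-sided and holds at every configuration, including corners, nearly binding inequalities and curved boundaries. Using half the sample in the first step therefore has no first-order cost.

### 4.3 The Jacobian Term and Stable Rank

**Proposition 1.** *(a) Suppose the random entries of $\Pi_i$ are bounded by one and lie in $d_1$ columns. Let $|\cdot|_1$ be the $\ell_1$ norm of the corresponding coordinates of $\delta$. If $|\lambda|\le r_\Lambda$ on $\Lambda_*$ and $|\delta-\delta_0|_1\le r_\Delta$ on $\Delta_*$ for nonrandom $r_\Lambda,r_\Delta$, then*

$$\rho\le C\,r_\Lambda r_\Delta\sqrt{k\log(2kd_1)}.$$

*(b) In Example 1, take a sequence of distributions with $v=0$, fixed $B$ and $D$, convergent $(\mu,J,d)$, bounded third moments of $J_i$, and $\beta$ uniformly bounded on $\Delta$. Let $K$ index the inequalities that bind at every solution of the limiting system. Write $\Xi(J)$ for rows $K$ of $BJ+D$, $\bar J$ for the sample mean of $J_i$, and $J_\infty$ for the limit of $J$. If $\Xi(\bar J)$, $\Xi(J)$ and $\Xi(J_\infty)$ have equal rank with probability tending to one, then $\rho\to0$.*

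**Remarks.** (1) The rank requirement in (b) is part of the stable rank condition, Assumption 2 of CSS25. In this setting, stable rank therefore implies $\rho\to0$.

(2) The converse fails. Suppose the $G_i$ are points and $|\Pi(\delta-\delta_0)|\ge c_n|\delta-\delta_0|_1$ on $\Delta$. Then (a) applies with $r_\Delta=1/(c_n\sqrt n)$, so the Jacobian may lose rank in the limit. If $\Delta$ has bounded $\ell_1$ diameter, the proof of (a) also verifies Assumption 1(iii) with $M$ polynomial in $k$ and $\log d_1$. For bounded $1/c_n$, Theorem 2 then allows $\log d_1$ to grow like a power of $n$.

### 4.4 Local Power

Let $\Delta=\{0\}$. Fix a law of $(G,g)$ with $g\in G$, $Eg=0$, $E|g|^3<\infty$ and $\Sigma=\mathrm{Var}(g)$ nonsingular. The binding directions form the cone $\Lambda_0=\{\lambda:E\inf_{y\in G}\lambda'y=0\}$. Its polar is $\Lambda_0^\circ=\{x:\lambda'x\le0\text{ for all }\lambda\in\Lambda_0\}$.

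**Theorem 3.** *Let the $G_i$ be distributed as $G+v/\sqrt n$, and let $\sigma\to0$ and $n\sigma^2\to\infty$. If $\Lambda_0$ is polyhedral, the rejection probability converges to $\pi(\Lambda_0^\circ,\Sigma,v)$.*

**Remark.** At a smooth boundary point, $\Lambda_0$ is a ray. Normalize its direction by $\lambda'\Sigma\lambda=1$. The limiting power is then $\Phi(\lambda'v-z_{1-\alpha/2})$ for every $k$, compared with $\Phi(\lambda'v-\sqrt{cv(k)})$ for the $\chi^2_k$ bound. The quantile $z_{1-\alpha/2}$ is inherited from the Gaussian test. I do not treat the refinement in CS23 that lowers it to $z_{1-\alpha}$.

### 4.5 The Role of the Perturbation

**Theorem 4.** *Fix $k$ and set $\sigma=0$.*

*(a) There is a sequence of problems satisfying Assumption 1, with fixed $M$ and $v=0$ and $\rho=0$, whose rejection probability converges to $\Pr\{\chi^2_k>cv(1)\}$.*

*(b) Let Assumption 1 hold with fixed $M$, and let $\rho\to0$. Suppose there are fixed $r\in\mathbb N$ and $p,a_0>0$ with the following property. The law of $\sum_{i\le r}(H_i,\Pi_i,u_i)$ is at least $p$ times the law of some $(H^\circ,\Pi^\circ,u^\circ+U)$, where $U$ is uniform on $[-a_0,a_0]^k$ and independent of $(H^\circ,\Pi^\circ,u^\circ)$. Then the left side of (3) tends to zero.*

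**Remark.** For $k=10$ and $\alpha=0.05$, the limit in (a) exceeds $0.95$. Under (b) the data supply the perturbation, and the test needs neither added noise nor a tuning sequence.

## 5 Conclusion

With a vanishing perturbation, the conditional chi-squared test keeps its Gaussian size and power for arbitrarily many inequalities and nuisance parameters. Only common nuisance parameters with an estimated Jacobian require a further condition, namely that $\rho$ be small. This paper does not determine the best growth rate for $k$ or study finite-sample performance numerically.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The substitution $x=W^{1/2}y$ reduces the claim to $W=I$, at the cost of the factor $1\vee\|W\|$. By a cutoff and dominated convergence, we may assume that $w$ has compact support.

Let $f_l=T_{Q_l,I}/2$ for $l=0,1$. This function is convex. Its gradient is the projection residual, which is 1-Lipschitz, and $|\nabla f_l|^2=2f_l$.

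The points that project into the relative interior of a face $F$ form the convex set $\operatorname{relint}F+\mathcal N_F$, where $\mathcal N_F$ is the normal cone. The interiors of these sets cover almost all of $\mathbb R^k$. On each interior, the residual lies in $\operatorname{relint}\mathcal N_F$ and so exposes $F$. Exposed faces add under Minkowski sums, which gives the formula in Section 3. On the same interior, $\nabla^2f_l$ is the orthogonal projection onto $\operatorname{span}\mathcal N_F$. Hence, for complex $z$,

$$\det\big(I+(z-1)\nabla^2f_l\big)=z^{s_{Q_l,I}}\quad\text{a.e.}\tag{4}$$

Fix $|z|=1$ and $\chi=\chi_j$. Temporarily replace $f_0$ and $f_1$ by their convolutions with a mollifier, and put $f_t=(1-t)f_0+tf_1$. By Jensen's inequality, $0\preceq\nabla^2f_t\preceq I$ and $|\nabla f_t|^2\le2f_t$.

The matrix $D_t=I+(z-1)\nabla^2f_t$ is diagonal in a real orthonormal basis, and its eigenvalues are convex combinations of $1$ and $z$. So $|\det D_t|\le1$, and its cofactor matrix $K_t$ is symmetric with $\|K_t\|\le1$. Since $D_t$ is a Jacobian matrix, the rows of $K_t$ are divergence free. This is Piola's identity, which extends to complex $z$ because it is polynomial in $z$. Two integrations by parts give

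$$\frac{d}{dt}\int w\,\chi(2f_t)\det D_t=\int(f_1-f_0)\Big[2w\,\chi'(2f_t)\det D_t+(z-1)\operatorname{tr}\big(K_t\nabla^2\{w\,\chi(2f_t)\}\big)\Big].$$

The bracket vanishes where $2f_t\ge b$. Elsewhere $|\nabla f_t|^2\le b$, so $\|\nabla^2\{w\chi(2f_t)\}\|\le6abN_w$, and the bracket has modulus at most $14kabN_w$. Also,

$$\int_0^1|f_1-f_0|\,1\{2f_t<b\}\,dt=\tfrac12\,\big|(2f_0)\wedge b-(2f_1)\wedge b\big|.$$

Integrate over $t$ and remove the mollifier by dominated convergence. Dropping the subscript $I$ and using (4),

$$\Big|\int w\big[\chi_j(T_{Q_0})z^{s_{Q_0}}-\chi_j(T_{Q_1})z^{s_{Q_1}}\big]\Big|\le7kab\int N_w\,|T_{Q_0}\wedge b-T_{Q_1}\wedge b|.$$

Finally, $1\{s=j\}$ is the average of $z^{s-j}$ over the $(k+1)$th roots of unity. Average over $z$ and sum over $j$. ∎

### A.2 Lemmas for Theorem 2

**Conventions.** Put $\epsilon=\sigma+(n\sigma^2)^{-1}+\rho$. Let $L\ge L_0=C_\alpha(kM)^{C_0}$ be a free parameter, with $C_\alpha$ and the absolute constant $C_0$ large enough. The letter $C$ denotes absolute constants. Write $x\lesssim y$ for $x\le L^Cy$, and $x\approx y$ for

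$$|x-y|\le CL^{-1/2}+L^C\epsilon^{1/8}.$$

I will show that $\Pr\{T_n>cv(\hat s_n)\}\approx E\pi(P,\Sigma,v)$. Choosing $L=L_0\vee\epsilon^{-1/(8C+4)}$ then gives (3).

We may assume $\epsilon\le L^{-C_1}$ for any fixed $C_1$, since the claim is otherwise trivial. In particular, $\sigma\le1\le n\sigma^2$ and $1/n\le\epsilon^3$.

Let $c_j=cv(j\vee1)$. Using $c_j$ does not change the test, because zero DoF imply a zero statistic. Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define $A^+$ with $\chi_j(t)=\chi(L(t-c_j))$, and $A^-$ with $\chi_j(t)=\chi(L(t-c_j)+1)$. The acceptance indicator lies between $A^-$ and $A^+$. Below, $A$ denotes either one, and Theorem 1 applies with $a,b\lesssim1$.

For every convex set in $\mathbb R^k$, the outer shell of width $t$ has standard Gaussian measure at most $4k^{1/4}t$ (K. Ball, 1993). Applying this to the sublevel sets of $T_{Q,\Sigma}$ gives, for every $Q$,

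$$E\big[A^+_{Q,\Sigma}(Y)-A^-_{Q,\Sigma}(Y)\big]\le L^{-1/2},\qquad Y\sim N(v,\Sigma).\tag{5}$$

Let $\kappa$ be a smooth cutoff equal to $1$ for $|x|\le L$ and to $0$ for $|x|\ge2L$, with values in $[0,1]$ and first two derivatives bounded by $C$.

**Lemma 1.** *Let $Q_0$ be a polyhedron and let $H_1,\dots,H_N$ be polyhedra containing $0$. Put $Q=Q_0+\sum_jH_j$ and $Q_{-i}=Q_0+\sum_{j\ne i}H_j$. For all $x$ and $W$,*

$$\sum_{i=1}^N\big[\mathrm{dist}_W(x,Q_{-i})-\mathrm{dist}_W(x,Q)\big]\le k\,\mathrm{dist}_W(x,Q_0).$$

*Proof.* Write the point of $Q$ nearest to $x$ as $y_0+y$, with $y_0\in Q_0$, $y=\sum_jy_j$ and $y_j\in H_j$.

The polyhedron $\{t\in\mathbb R_+^N:\sum_jt_jy_j=y\}$ contains $\mathbf 1$, and each of its vertices has at most $k$ nonzero coordinates. By the Minkowski–Weyl theorem, $\mathbf 1\ge\sum_lp_lt^l$ for some convex combination of vertices $t^l$. Let $q_i$ be the total weight of the vertices with $t_i^l>0$. Then $\sum_iq_i\le k$.

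The vector $t=\sum_{l:\,t_i^l=0}p_lt^l$ lies in $[0,1]^N$, has $t_i=0$, and satisfies $\sum_jt_jy_j=(1-q_i)y$. Thus $(1-q_i)y\in\sum_{j\ne i}H_j$. If $y_*$ is the point of $Q_0$ nearest to $x$, then $(1-q_i)(y_0+y)+q_iy_*\in Q_{-i}$. Hence

$$\mathrm{dist}_W(x,Q_{-i})\le\mathrm{dist}_W(x,Q)+q_i\,\mathrm{dist}_W(x,Q_0).$$

Sum over $i$. ∎

**Lemma 2.** *Let $(H_i,\omega_i)$, $i\le N$, be i.i.d., with $n/4\le N\le n$ and $H_i$ a polyhedron containing $0$. Suppose $E\omega_i=0$, $\mathrm{Var}(\omega_i)=\Gamma\succeq I/L$ and $E|\omega_i|^3\le L$. Let $Q_0,W,x_0$ be nonrandom, with $\|W\|\le L$ and $\mathrm{dist}_W(x,Q_0)\le L^2$ for $|x|\le2L$. Put $Q=Q_0+\sum_iH_i$. If $\sigma\le1\le n\sigma^2$, then*

$$\Big|E(\kappa A_{Q,W})\Big(x_0+\sigma\xi+n^{-1/2}\sum_i\omega_i\Big)-E(\kappa A_{Q,W})(x_0+\sigma\xi+Z)\Big|\lesssim(n\sigma^2)^{-1/8},$$

*where $Z\sim N(0,N\Gamma/n)$ is independent of everything else.*

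*Proof.* Replace $\omega_1,\omega_2,\dots$ in turn by independent $Z_1,Z_2,\dots\sim N(0,\Gamma)$, leaving $Q$ unchanged. Consider step $j$, and put

$$t_j=n\sigma^2+(j-1)/L,\qquad\tau^2=t_j/n\le2.$$

In law, $\sigma\xi+n^{-1/2}\sum_{i<j}Z_i$ equals $\tau\xi+Y_j$ for an independent Gaussian $Y_j$. Define

$$f_Q(y)=E_\xi(\kappa A_{Q,W})(y+\tau\xi),\qquad R=x_0+Y_j+n^{-1/2}\sum_{i>j}\omega_i.$$

The $j$th increment is $E[f_Q(R+\omega_j/\sqrt n)-f_Q(R+Z_j/\sqrt n)]$. Write $f_Q=f_{Q_{-j}}+D_j$ and treat the two parts separately.

The pair $(Q_{-j},R)$ is independent of $(\omega_j,Z_j)$, and the third directional derivatives of $f_{Q_{-j}}$ are at most $C\tau^{-3}$. The first two moments of $\omega_j$ and $Z_j$ agree. By Taylor's theorem, the first part contributes $\lesssim t_j^{-3/2}$.

For the second part, $|D_j|\le1$. By Markov's inequality, the event $|\omega_j|\vee|Z_j|>t_j^{3/8}/\sqrt k$ contributes $\lesssim t_j^{-9/8}$.

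Outside this event, let $R_*$ be either $R$ or $R+\omega_j/\sqrt n$. Every $y$ on the segment joining the two evaluation points is within $2\tau/\sqrt k$ of $R_*$. Apply Theorem 1 with $w$ equal to $\kappa$ times a directional derivative of the $N(y,\tau^2I)$ density. With $\phi$ the standard normal density,

$$\tau^kN_w(R_*+\tau z)\le C\tau^{-3}\bar\phi(z),\qquad\bar\phi(z)=(3+|z|)^3e^{2|z|/\sqrt k}\phi(z),$$

and $\int\bar\phi\le Ck^{3/2}$. Since $|r^2\wedge b-\tilde r^2\wedge b|\le2\sqrt b\,|r-\tilde r|$ for $r,\tilde r\ge0$, it follows that

$$|\nabla D_j(y)|\lesssim\tau^{-3}\int\bar\phi(z)\,I_j(R_*+\tau z)\,dz,$$

where $I_i(x)=1\{|x|\le2L\}\,[\mathrm{dist}_W(x,Q_{-i})-\mathrm{dist}_W(x,Q)]\ge0$.

By Lemma 1, $\sum_iI_i\le kL^2$ everywhere. If $R_*=R$, the indices $1,\dots,j$ are exchangeable. If $R_*=R+\omega_j/\sqrt n$, the indices $j,\dots,N$ are exchangeable. Choosing the larger group gives $EI_j(R_*+\tau z)\le2kL^2/N$. The remaining contribution is therefore

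$$\lesssim\frac{t_j^{3/8}}{\sqrt n}\cdot\frac1{\tau^3n}=t_j^{-9/8}.$$

Finally, $\sum_jt_j^{-9/8}\le9L(n\sigma^2)^{-1/8}$. ∎

Define $\tilde P$ and $\tilde P_1$ like $P$ and $P_1$, with $\tilde\Pi$ in place of $\Pi$. Let $h_Q(\lambda)=\sup_{q\in Q}\lambda'q$. Call $\lambda$ *relevant* if $h_{P_1}(\lambda)\le4L|\lambda|$, and put

$$|y|_*=\sup\{|\lambda'y|:\lambda\text{ relevant},\ |\lambda|\le1\}.$$

**Lemma 3.** *On an event $\mathcal E$ of probability at least $1-L^{-1/2}$, we have $\|V\|\le L$ and the following.*

*(a) There are $k\times\ell$ matrices $\tilde R$ and $R$, with $\ell\le2k$, $\tilde R\tilde R'=V$ and $RR'=\Sigma$, such that every relevant $\lambda$ satisfies*

$$|(\tilde R-R)'\lambda|+|\lambda'\nu(\tilde\delta)|+\sqrt{\lambda'\Omega(\tilde\delta)\lambda}\ \lesssim\ \epsilon^{1/4}|\lambda|.$$

*(b) If $|x|,|\tilde x|\le2L$, then $\mathrm{dist}_V(x,\tilde P_1)\le L^2$ and*

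$$|\mathrm{dist}_V(\tilde x,\tilde P)-\mathrm{dist}_\Sigma(x,P)|\lesssim\epsilon^{1/4}+|\tilde x-x|_*.$$

*Proof.* Write $E_m$ for the average over $i\le m$, and let $\hat\Sigma=E_mu_iu_i'$. Let $\mathcal E$ be the event that

$$m|E_mu_i|^2+E_m|u_i|^3\le L,\qquad\sup_\delta|\nu(\delta)|\le L,\qquad\rho_*\le L\epsilon,$$

$$\|\hat\Sigma-\Sigma\|\le Ln^{-1/3},\qquad\sup_{|\lambda|\le1,\,\delta\in\Delta}(E_m-E)|\lambda'e_i(\delta)|\le Ln^{-1/2}.$$

The von Bahr–Esseen inequality with exponent $3/2$, applied entrywise, gives $E\|\hat\Sigma-\Sigma\|\le Ck^2M^2n^{-1/3}$. Symmetrization, contraction and desymmetrization bound the mean of the last supremum by $8Mn^{-1/2}$. Markov's inequality now gives the probability bound. Work on $\mathcal E$ from here on.

The true values are feasible in (2), so $m|E_m\tilde u_i|^2+E_m|\tilde u_i|^3\le L$. This gives $\|V\|\le L$.

The sets $\Delta-\delta_0$ and $H$ are convex and contain $0$. Rescaling $\lambda$ and $\delta-\delta_0$ into $\Lambda_*$ and $\Delta_*-\delta_0$ therefore shows that, for relevant $\lambda$ and $\delta\in\Delta$,

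$$\mathrm{dist}_I(\sqrt n\,\Pi(\delta-\delta_0),H)\lesssim1\quad\Longrightarrow\quad|\lambda'\nu(\delta)|+\sqrt{\lambda'\Omega(\delta)\lambda}\lesssim\epsilon|\lambda|.\tag{6}$$

(a) We have

$$u_i-\tilde u_i=(g_i-\tilde y_i)+\Pi(\delta_0-\tilde\delta)-e_i(\tilde\delta).\tag{7}$$

Sum (7) over $i\le m$ and divide by $\sqrt n$. The result shows that $(\delta_0+\tilde\delta)/2$ satisfies the premise of (6), with distance at most $3L$. By linearity, the conclusion of (6) holds at $\tilde\delta$. This bounds the last two terms in (a).

For a relevant unit vector $\lambda$, put $a_i=\lambda'(u_i-\tilde u_i)$. The support functions of the summands of $P_1$ are nonnegative and add up to $h_{P_1}$. So (7) gives

$$E_m(a_i)_+\le2n^{-1/2}h_{P_1}(\lambda)+E_m|\lambda'e_i(\tilde\delta)|\lesssim\epsilon.$$

Also $|E_ma_i|\lesssim n^{-1/2}$, and hence $E_m|a_i|\lesssim\epsilon$. Since $E_m|a_i|^3\le8L$, the Cauchy–Schwarz inequality gives $E_ma_i^2\lesssim\epsilon^{1/2}$.

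Let $\tilde R$ have the columns $m^{-1/2}(\tilde u_i-E_m\tilde u_i)$, followed by the block $n^{-1/2}I$. Let $\hat R$ have the columns $m^{-1/2}u_i$, followed by a zero block. Then $\tilde R\tilde R'=V$ and $|(\tilde R-\hat R)'\lambda|\lesssim\epsilon^{1/4}$.

Write $\hat R=\hat\Sigma^{1/2}O$ with $OO'=I$, and put $R=\Sigma^{1/2}O$. Then $\|R-\hat R\|\le\|\Sigma-\hat\Sigma\|^{1/2}\lesssim\epsilon^{1/2}$. Expressing $R$ and $\tilde R$ in an orthonormal basis of the sum of their row spaces leaves at most $2k$ columns.

(b) Use the dual formula

$$\mathrm{dist}_W(x,Q)=\max\{\lambda'x-h_Q(\lambda):\lambda'W\lambda\le1\}.\tag{8}$$

The points of $P$ have the form $p(\eta,\delta)=\eta+\sqrt n\,\Pi(\delta_0-\delta)$ with $\eta\in H$. The corresponding points of $\tilde P$ are $p(\eta,\delta)-2\nu(\delta)$, and likewise for $P_1$ and $\tilde P_1$.

Take $Q\in\{P,\tilde P,\tilde P_1\}$, $W\in\{V,\Sigma\}$ and $|x|\le2L$. A maximizer in (8) has $h_Q(\lambda)\le2L|\lambda|$, so it is relevant. By (a) and $\Sigma\succeq I/M$, nonzero relevant vectors satisfy

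$$\Big|\sqrt{\lambda'V\lambda/\lambda'\Sigma\lambda}-1\Big|\lesssim\epsilon^{1/4}.$$

Thus every maximizer has $|\lambda|\le2\sqrt M$, and the distance is at most $4L\sqrt M\le L^2$. Rescaling the maximizers also gives $|\mathrm{dist}_V(\tilde x,\tilde P)-\mathrm{dist}_\Sigma(\tilde x,\tilde P)|\lesssim\epsilon^{1/4}$.

It remains to compare the two sets in the $\Sigma$ metric. Let $\lambda$ attain $\mathrm{dist}_\Sigma(\tilde x,\tilde P)$, and let $p=p(\eta,\delta)$ be the projection of $x$ onto $P$. Since $0\in P$, we have $|p|\lesssim1$, so (6) applies to $\delta$. Moreover,

$$\mathrm{dist}_\Sigma(\tilde x,\tilde P)\le\lambda'(\tilde x-p+2\nu(\delta))\le\mathrm{dist}_\Sigma(x,P)+|\lambda'(\tilde x-x)|+2|\lambda'\nu(\delta)|.$$

The last two terms are $\lesssim|\tilde x-x|_*+\epsilon$. For the reverse inequality, let $\lambda$ attain $\mathrm{dist}_\Sigma(x,P)$ and let $p(\eta,\delta)-2\nu(\delta)$ be the projection of $\tilde x$ onto $\tilde P$. Again $|p(\eta,\delta)|\lesssim1$, and the same argument applies. ∎

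### A.3 Proof of Theorem 2

Let $S=n^{-1/2}\sum_{i\le m}u_i$, and put $\omega_i=u_i-Eu_i+e_i(\tilde\delta)$ for $i>m$. Substituting into the definition of $\hat C$ gives $\hat C+\sigma\xi=X-\tilde P$, where

$$X=x_0+\sigma\xi+n^{-1/2}\sum_{i>m}\omega_i,\qquad x_0=S-\nu(\tilde\delta)+v/2.$$

So $T_n=T_{\tilde P,V}(X)$ and $\hat s_n=s_{\tilde P,V}(X)$.

Each of the vectors $X,X_1,X_2,Y$ in this proof has expected norm at most $C\sqrt k\,M$. Inserting or removing $\kappa$ therefore changes an expectation by at most $L^{-1/2}$. I also use that shifting a Gaussian vector with variance $\succeq I/(2M)$ by $y$ changes its law by at most $\sqrt M\,|y|$ in total variation.

**Step 1: the second half.** Condition on the first half, including its $g_i$. Lemma 2 applies with $Q_0=\tilde P_1$ and $W=V$ whenever its two bounds on $W$ and $Q_0$ hold. That event is determined by the first half, and by Lemma 3 it contains $\mathcal E$. After applying Lemma 2, drop $\sigma\xi$ by the total variation bound. This gives

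$$EA_{\tilde P,V}(X)\approx EA_{\tilde P,V}(X_1),\qquad X_1=x_0+\tilde Z.\tag{9}$$

Given the whole sample, $\tilde Z$ is $N(0,\Gamma/2)$, where $\Gamma$ is $\mathrm{Var}(u_i+e_i(\delta))$ evaluated at $\delta=\tilde\delta$.

**Step 2: the variance and the Jacobian.** Given the sample, let $(Z,\tilde Z)$ be jointly Gaussian with mean zero and half the variance of $(u_i,u_i+e_i(\delta))$ at $\delta=\tilde\delta$. Put $X_2=S+v/2+Z$. Then $\tilde Z-Z\sim N(0,\Omega(\tilde\delta)/2)$. By Lemma 3(a), on $\mathcal E$ the conditional mean of $|X_1-X_2|_*$ is $\lesssim\epsilon^{1/4}$.

On $\mathcal E$, take an independent $\zeta\sim N(0,L^{-6}I_\ell)$. Adding $\tilde R\zeta$ to $X_1$ and $R\zeta$ to $X_2$ changes each conditional law by at most $1/L$ in total variation.

Now condition also on $X_1$ and $X_2$, with $|X_1|,|X_2|\le L$. Define two polyhedra in $\mathbb R^\ell$:

$$Q_0=\{y:X_1+\tilde Ry\in\tilde P\},\qquad Q_1=\{y:X_2+Ry\in P\}.$$

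Because $\tilde R\tilde R'=V$, the set $Q_0$ is an orthogonal image of $V^{-1/2}(\tilde P-X_1)\times\mathbb R^{\ell-k}$. Setting $\chi_j=0$ for $j>k$, we get

$$A_{Q_0,I}(y)=A_{\tilde P,V}(X_1+\tilde Ry),\qquad A_{Q_1,I}(y)=A_{P,\Sigma}(X_2+Ry).$$

Apply Theorem 1 in $\mathbb R^\ell$ with $w$ the density of $\zeta$. By Lemma 3(b), the region $|y|\le1$ contributes $\lesssim\epsilon^{1/4}+|X_1-X_2|_*$. By a Gaussian tail bound, the region $|y|>1$ contributes $\lesssim e^{-L}$. Taking expectations,

$$EA_{\tilde P,V}(X_1)\approx EA_{P,\Sigma}(X_2).$$

**Step 3: the first half.** The vector $Z\sim N(0,\Sigma/2)$ is independent of the sample, and

$$X_2=v+Z+n^{-1/2}\sum_{i\le m}(u_i-Eu_i).$$

Write $Z$ as the sum of an $N(0,I/(2M))$ vector and an independent Gaussian remainder. Condition on the remainder and on the second half. Apply Lemma 2 to the first half, with $(2M)^{-1/2}$ in place of $\sigma$, $W=\Sigma$, and

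$$Q_0=\sum_{i>m}H_i+\sqrt n\,\Pi(\delta_0-\Delta).$$

Its distance condition holds because $0\in Q_0$. Therefore

$$EA_{P,\Sigma}(X_2)\approx EA_{P,\Sigma}(Y),$$

where $Y\sim N(v,\Sigma)$ is independent of $P$.

**Step 4.** Combine Steps 1–3 for $A^+$ and $A^-$ and use (5). This gives $\Pr\{T_n>cv(\hat s_n)\}\approx E\pi(P,\Sigma,v)$, and hence (3). The size bound follows from $0\in P$ and the theorem of CS23. ∎

### A.4 Proof of Proposition 1

(a) Let $M_n$ be the largest absolute entry of $n^{-1/2}\sum_{i\le m}(\Pi_i-\Pi)$. The sub-Gaussian maximal inequality gives $EM_n\le C\sqrt{\log(2kd_1)}$. The claim follows from

$$|\nu(\delta)|\le\sqrt k\,M_n|\delta-\delta_0|_1,\qquad|e_i(\delta)|\le2\sqrt k\,|\delta-\delta_0|_1.$$

(b) Here $H=\{0\}$, so $\Lambda_*$ and $\Delta_*$ are nonrandom. Pass to a subsequence along which $\beta_0$ and the variance of $J_i$ converge. Let $\lambda$ be a limit point of vectors in $\Lambda_*$, and let $w$ be a limit point of differences $\beta-\beta_0$ with $(\beta,\eta)\in\Delta_*$.

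Points of $\Delta_*$ satisfy $|\mu+J\beta-\eta|\le n^{-1/2}$. So $w$ is a difference of two solutions of the limiting system, and $\Xi(J_\infty)w=0$.

Every $\lambda_n\in\Lambda_*$ satisfies $\lambda_n'(\eta-\mu-J\beta)\le n^{-1/2}$ on $\Delta$. Since $B$ and $D$ are fixed, Hoffman's error bound shows that each point of the limiting $\Delta$ is a limit of points of $\Delta$. Hence $\lambda'y\le0$ whenever

$$B(\mu_\infty+J_\infty\beta+y)+D\beta\le d_\infty.$$

Start from $y=0$ and a solution $\beta$ at which only the rows $K$ bind. We can move a little in both directions along any vector in the kernel of $[B_K,\Xi(J_\infty)]$. So $(\lambda',0)$ lies in the row space of that matrix. That is, $\lambda=B_K'\psi$ for some $\psi$ with $\psi'\Xi(J_\infty)=0$.

The matrices of a given rank form a smooth manifold. Its tangent vectors $X$ at $\Xi(J_\infty)$ satisfy $\psi'Xw=0$. With probability tending to one, $\Xi(\bar J)$ and $\Xi(J)$ lie on this manifold. They converge to $\Xi(J_\infty)$ and differ by $O_p(n^{-1/2})$. Therefore

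$$\lambda'(\bar J-J)w=\psi'\big(\Xi(\bar J)-\Xi(J)\big)w=o_p(n^{-1/2}).$$

By the central limit theorem, $\mathrm{Var}(\lambda'J_iw)\to0$. By bilinearity, both terms in $\rho_*$ tend to zero in probability, uniformly over bounded subsets of the spans of these limit points. The set $\Lambda_*$ and the differences $\beta-\beta_0$ are bounded, so they lie within $o(1)$ of those spans. Tightness of $n^{-1/2}\sum_{i\le m}(J_i-J)$ now gives $\rho_*\to_p0$. ∎

### A.5 Proof of Theorem 3

Here $h_P=n^{-1/2}\sum_ih_i$, where the $h_i$ are i.i.d. copies of $h(\lambda)=\sup_{y\in G}\lambda'(g-y)$. This function is nonnegative, sublinear and lower semicontinuous, and $\Lambda_0=\{\lambda:Eh(\lambda)=0\}$. Since $\Lambda_0$ is finitely generated, $h_P$ vanishes on it almost surely.

By monotone convergence, every $\lambda\notin\Lambda_0$ has a neighborhood $\mathcal B$ with $E\inf_{\mathcal B}h>0$. The strong law gives $\inf_{\mathcal B}h_P\to\infty$. Countably many such neighborhoods cover the complement of $\Lambda_0$. So almost surely, all limit points of the maximizers in (8) lie in $\Lambda_0$, and $T_{P,\Sigma}\to T_{\Lambda_0^\circ,\Sigma}$ pointwise.

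Theorem 1 and dominated convergence give $EA_{P,\Sigma}(Y)\to EA_{\Lambda_0^\circ,\Sigma}(Y)$ for each $L$. Use (5), let $L\to\infty$, and apply Theorem 2. ∎

### A.6 Proof of Theorem 4

(a) Let $u_i$ be uniform on $\{-1,1\}^k$. Take $G_i=\{u_i\}$, $\Pi_i=-I$, $\delta_0=0$ and $\Delta=Q/\sqrt n$, with $Q$ chosen below. Then $\hat C=X-Q$, where $X=n^{-1/2}\sum_{i\le n}u_i$. The pair $(X,V)$ does not depend on $Q$ and takes finitely many values.

For each value with $|X|>1/n$, let $q$ be the projection of $X$, in the $V$ metric, onto the Euclidean ball of radius $1/n$. Let $Q$ be the intersection of the tangent half-spaces $\{x:q'x\le n^{-2}\}$. Then $0\in Q$.

The vector $V^{-1}(X-q)$ is a positive multiple of $q$, so $q$ is also the projection of $X$ onto $Q$. It lies on exactly one of the distinct tangent hyperplanes. Thus $\hat s_n=1$ whenever $|X|>1/n$, while $T_n\to_d\chi^2_k$.

(b) Put $\epsilon=n^{-1/3}+\rho$ and fix $L$. Lemma 3 and Steps 2–4 use only $\rho\le\epsilon$ and $1/n\le\epsilon^3$. It suffices to prove (9) with error $CL^{-1/2}+o(1)$ and then let $L\to\infty$.

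We may assume $p\le1/2$. The second half enters only through $\sum_{i>m}(H_i,\Pi_i,u_i)$. Split it into $B_n=\lfloor m/r\rfloor$ blocks of size $r$ and a remainder. Each block sum comes from the continuous component with probability $p$.

Force $\ell_n=\lfloor n^{1/4}\rfloor$ blocks to come from that component. This changes the number of such blocks from $\mathrm{Bin}(B_n,p)$ to $\ell_n+\mathrm{Bin}(B_n-\ell_n,p)$, a change of $o(1)$ in total variation.

By the local limit theorem, $n^{-1/2}$ times the sum of the $\ell_n$ uniform vectors is within $o(1)$ in total variation of $\sigma_n\xi$, where $n\sigma_n^2=\ell_na_0^2/3\to\infty$. Condition on the first half and on the other components of the forced blocks. Those components add to $Q_0$ a polyhedron containing $0$, and they shift $x_0$ by $o_p(1)$.

Apply Lemma 2 to the other $m-r\ell_n$ observations, as in Step 1. The resulting Gaussian law is within $o_p(1)$ in total variation of the conditional law of $X_1$. Undoing the forcing gives (9). ∎
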